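# How Group Consensus Changes the Approximability of Competitive Influence Maximization on Undirected Networks with Degree Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Budgeted competitive influence maximization (BCIM) under the competitive linear threshold model is not submodular, and the sandwich algorithms proposed for it have only data-dependent guarantees. We study its worst-case approximability in the setting recently used to evaluate group consensus: the network is undirected, both campaigns use degree-normalized weights, and a node costs its degree plus one. We use the live-edge form of the model, and assume that the budget can pay for any single node and that the competitor's seeds keep their opinion.

Let $\tau$ be the largest expected time for a random walk on the network to revisit a node. Suppose that there is no group consensus, or that members accept it with probability at most $1/(4\tau)$. We prove that maximizing a submodular lower bound then gives an $O(\sqrt\tau)$-approximation against every competitor seed set. On simple graphs with $n$ nodes and maximum degree $\Delta$, this ratio is $O(\min\{\sqrt\Delta,n^{1/4}\})$. The exponent $1/4$ is tight: ratio $n^{1/4-\epsilon}$ is NP-hard on simple graphs without groups. In contrast, for every fixed positive acceptance probability, ratio $n^{1-\epsilon}$ is NP-hard on edge-weighted undirected networks, even if every group has at most two members.

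**CCS Concepts:** • Theory of computation → Approximation algorithms analysis; • Information systems → Social networks.

**Additional Key Words and Phrases:** Group Consensus, Competitive Influence Maximization, Linear Threshold, Sandwich Approximation, Hardness of Approximation

## 1 Introduction

Campaigns in **online social networks (OSNs)** compete for the same users. Those users listen to their friends, and they may also follow decisions taken by their groups. A campaign with a limited budget must decide which users to recruit as seeds, knowing that well-connected users cost more. This is **budgeted competitive influence maximization (BCIM)**.

Chen et al. [3] formulate BCIM by adding group consensus to the **competitive linear threshold (CLT)** model. The objective is not submodular, because one seed can stop the competitor and thereby open a route for another seed. They therefore optimize submodular upper and lower bounds. Their guarantee depends on how close these bounds happen to be to the objective, and they name the quality of the bounds as a topic for further study.

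Their experiments use instances with considerable structure. The networks are undirected, both campaigns use inverse-degree weights, and the cost of a node is its degree plus one. The hardness result of Borodin et al. [2] uses directed edges and freely chosen weights, so it does not apply to these instances.

**Our Motivation.** We ask two questions about this setting: (1) does a sandwich bound have a guarantee that holds for every network and every competitor, and can any efficient algorithm do better? (2) Does group consensus change the answer?

**Our Contributions.** All results concern the *standard instances* of Definition 1, under the live-edge dynamics of Definition 2. In particular, every node is affordable and the competitor's seeds do not defect. Write $\lambda$ for the largest probability that a member accepts its group's decision, and $\tau$ for the largest expected self-intersection time of a random walk.

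- We bound the extra budget that competition can force. Without consensus, take any seed set and let it spread unopposed in the network with the competitor's seeds removed. A random set of $O(\sqrt\tau/\epsilon)$ times its cost in expectation obtains a $1-\epsilon$ fraction of that spread against the competitor, however many seeds the competitor has (Section 5.1).
- For $\lambda\tau\le1/4$, we obtain an $O(\sqrt\tau)$-approximation by maximizing a coverage lower bound. On simple graphs the ratio is $O(\min\{\sqrt\Delta,n^{1/4}\})$ (Sections 4 and 5).
- We prove that ratio $n^{1/4-\epsilon}$ is NP-hard on simple graphs with $\lambda=0$. This determines the approximability exponent of the CLT model on standard simple instances (Section 6.3).
- For every fixed $\lambda>0$, we prove that ratio $n^{1-\epsilon}$ is NP-hard on weighted networks with groups of at most two members. On the same networks with consensus switched off, our algorithm has ratio $O(n^{\epsilon/2})$ (Section 6.4).

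## 2 Related Work

### 2.1 Influence Maximization

Kempe et al. [8] proved submodularity for the linear threshold model through its live-edge representation. Borgs et al. [1] introduced reverse reachable sets. Khuller et al. [9] gave a polynomial-time $(1-1/e)$-approximation for budgeted maximum coverage. We use all three tools.

On simple undirected graphs, a seed influences at most its degree plus one nodes in expectation [11, 16]. This yields an $O(\Delta)$ ratio for our problem without groups. The interpretation of influence through self-avoiding random walks also appears in these works. Nazarov and Peres proved that a reversible walk intersects itself within $O(\sqrt n)$ expected steps, up to a logarithmic term, as reported in [10].

### 2.2 Competitive Influence Maximization

Borodin et al. [2] and He et al. [7] introduced the CLT model. Borodin et al. proved hardness of ratio $n^{1/2-\epsilon}$ for general directed instances. Lu et al. [12] introduced sandwich approximation, and Pham et al. [13] applied it to BCIM. Schoenebeck and Tao [15] amplified small violations of submodularity into polynomial hardness for a single campaign.

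### 2.3 Group-Based Influence Maximization

Zhu et al. [17] count activated groups in the objective. In the model of Chen et al. [3], which is our starting point, groups take part in the diffusion and can overwrite the opinions of their members.

### 2.4 Our Differences

The ratios in [3, 12, 13] contain the quotient of the objective and one of its bounds. Ours depends only on the network, and it is matched by an NP-hardness result.

Our reductions must also overcome a feature of degree costs. Whatever a seed set sends through a gadget can be bought directly behind that gadget at a comparable expected price. We therefore encode the hard choice in how the competitor is stopped.

## 3 Propagation Model and Problem Definition

Table 1 lists the main notation.

**Table 1. Notation**

| Notation | Description |
|---|---|
| $a(u,v)$, $d(v)$, $\Delta$ | Edge weight, degree, maximum degree |
| $\mathrm{vol}(S)$, $c(S)$, $B$ | Total degree of $S$, cost of $S$, budget |
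| $S_N$ | Competitor's seed set |
| $p(v)$, $q(v)$ | Positive and negative parent of $v$ |
| $\lambda$, $\tau$ | Largest acceptability, lifetime |
| $I$, $U$, $L$ | Spread, unopposed spread, lower bound |

### 3.1 System Settings

**Definition 1 (Standard Instance).** A standard instance on a set $V$ of $n$ nodes consists of the following.

1. Symmetric weights $a(u,v)\ge0$ with degrees $d(v)=\sum_u a(u,v)\ge1$. Loops are allowed. The network is *simple* if it has no loops and all weights are $0$ or $1$.
2. Costs $c(v)=d(v)+1$ and a budget $B\ge\Delta+1$.
3. A set $S_N\subsetneq V$ of negative seeds.
4. A partition of $V$ into groups. A member $v$ has weight $c(v)/c(C)$ in its group $C=C(v)$.
5. Acceptabilities $\lambda(v)\in[0,1]$, with $\lambda(v)=0$ on $S_N$. We put $\lambda=\max_v\lambda(v)$.

Both campaigns use influence weight $a(u,v)/d(v)$ from $u$ to $v$. We write $a(v,A)=\sum_{u\in A}a(u,v)$.

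On simple graphs, these are the weights and costs of [3, Section 6.1]. The condition on $B$ is used in [3, Section 5.5]. The condition that $\lambda(v)=0$ on $S_N$ is our addition.

### 3.2 Live-Edge Model with Group Consensus

We use the live-edge form of the model, on which the algorithms of [3] are built.

**Definition 2 (Propagation).** The following choices are independent.

- Each node $v$ draws parents $p(v)$ and $q(v)$, each equal to $u$ with probability $a(u,v)/d(v)$.
- Each group $C$ draws members $p(C)$ and $q(C)$ according to the member weights.
- Each node $v$ is a *follower* with probability $\lambda(v)$.

At step $0$, a set $S\subseteq V\setminus S_N$ is positive and $S_N$ is negative. Each later step has two phases, both using the states of the parents at the end of the preceding step.

1. An undecided group $C$ becomes positive if $p(C)$ is positive, and negative if $q(C)$ is negative. Its followers adopt that state permanently.
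2. An inactive node $v$ becomes positive if $p(v)$ is positive, and negative if $q(v)$ is negative.

Ties are broken by a fair coin; our proofs do not depend on this rule. Let $I(S)$ be the expected final number of positive nodes. BCIM asks for $\mathrm{OPT}=\max\{I(S):c(S)\le B\}$. For $\lambda=0$, the model is the CLT model.

The *positive path* of $v$ is $v,p(v),p^2(v),\dots$, and its *negative path* is defined using $q$. Until it repeats a node, either path is distributed as the random walk $(X_i)$ with transition probabilities $P(v,u)=a(u,v)/d(v)$.

Let $T$ be the first time this walk repeats a node, and let $T_N$ be its hitting time of $S_N$. The *lifetime* of the network is
$$\tau=\max_v\mathbb E_v[T]\ge1 .$$

### 3.3 Approximability of BCIM

**Lemma 3.1.** *Every network satisfies $\tau\le\sqrt{8n}+\ln\Delta$. Simple networks also satisfy $\tau\le\Delta+1$.*

Up to its constant, the first bound is the theorem of Nazarov and Peres cited above. Appendix A gives a proof for completeness. Our main results follow.

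**Theorem 3.1.** *On standard instances with $\lambda\tau\le1/4$, a randomized polynomial-time algorithm returns a feasible set $S$ with $I(S)=\Omega(\mathrm{OPT}/\sqrt\tau)$, with probability at least $1-2^{-n}$. On simple networks its ratio is $O(\min\{\sqrt\Delta,n^{1/4}\})$.*

**Theorem 3.2.** *For every $\epsilon>0$, it is NP-hard to approximate $\mathrm{OPT}$ within $n^{1/4-\epsilon}$ on standard instances with a simple network and $\lambda=0$.*

**Theorem 3.3.** *Fix $\lambda\in(0,1]$ and $\epsilon>0$. It is NP-hard to approximate $\mathrm{OPT}$ within $n^{1-\epsilon}$ on weighted standard instances in which $\lambda(v)=\lambda$ outside $S_N$, every group has at most two members, and $\tau,\Delta\le n^\epsilon$.*

## 4 Bounds on the Objective Function

### 4.1 Formulation of the Upper Bound

Let $\mathrm{URR}(v)$ consist of the nodes on the positive path of $v$ before that path repeats a node or enters $S_N$. Define
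$$U(S)=\sum_v\Pr[\mathrm{URR}(v)\cap S\ne\emptyset].$$
This is the spread of $S$ without groups or competition, when $S_N$ is removed and the remaining influence weights are unchanged.

For a function $y\ge0$ on $V\setminus S_N$, write $y(A)=\sum_{z\in A}y(z)$ and $\mathrm{vol}(y)=\sum_z d(z)y(z)$.

**Lemma 4.1.** *For nonnegative functions $y,\varphi$ on $V\setminus S_N$,*
$$\sum_v d(v)\varphi(v)\,\mathbb E[y(\mathrm{URR}(v))]=\sum_z d(z)y(z)\,\mathbb E_z\Big[\sum_{i<\min(T,T_N)}\varphi(X_i)\Big].\tag{1}$$

*Proof.* For a path $\gamma$, let $P(\gamma)$ be the product of its transition probabilities. If $\gamma$ runs from $v$ to $z$ and $\bar\gamma$ is its reversal, symmetry gives $d(v)P(\gamma)=d(z)P(\bar\gamma)$. Multiply by $\varphi(v)y(z)$ and sum over the self-avoiding paths in $V\setminus S_N$. □

The next lemma replaces weak consensus by additional seeds.

**Lemma 4.2.** *If $\lambda\tau\le1/4$, then for every seed set $S$ there is a random $Y\subseteq V\setminus S_N$ with*
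$$\mathbb E\,\mathrm{vol}(Y)\le2\,\mathrm{vol}(S),\qquad \mathbb E\,U(Y)\ge(1-1/e)I(S).$$

*Proof.* Form a digraph on the groups and the nodes outside $S_N$. Its arcs are $u\to p(u)$, $C\to p(C)$, and $u\to C(u)$ for followers $u$. Every node that is ever positive reaches $S$ in this digraph. Let $\alpha(v)$ be the probability that $v$ reaches $S$, with $\alpha=0$ on $S_N$. For $z\notin S_N$, set
$$y(z)=\mathbf 1_S(z)+\lambda\sum_{u\in C(z)}\frac{c(u)}{c(C(z))}\alpha(u).$$

Condition on the positive path defining $A=\mathrm{URR}(v)$. If $v$ reaches $S$, take a simple path to $S$, and let $z$ be its last vertex in $A$. Since $p(z)\in A\cup S_N$, either $z\in S$, or the path continues $z\to C(z)\to u$ and then avoids $A\cup\{C(z)\}$.

The follower coin of $z$, the choice $p(C(z))$, and the choices outside $A\cup\{C(z)\}$ are independent of one another and of the conditioning. The event just described thus has conditional probability at most $y(z)$. Therefore
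$$\alpha(v)\le\mathbb E\min\{1,y(\mathrm{URR}(v))\}.\tag{2}$$

Equation (1) with $\varphi=1$ gives $\sum_vd(v)\alpha(v)\le\tau\,\mathrm{vol}(y)$. Since $\mathrm{vol}(C)\le c(C)$ and $c(u)\le2d(u)$,
$$\mathrm{vol}(y)\le\mathrm{vol}(S)+2\lambda\sum_ud(u)\alpha(u)\le\mathrm{vol}(S)+\tfrac12\mathrm{vol}(y).$$

Put each $z$ in $Y$ independently with probability $\min\{1,y(z)\}$. A fixed set $A$ is hit with probability at least $(1-1/e)\min\{1,y(A)\}$. Summing (2) over $v$ completes the proof. □

### 4.2 Formulation of the Lower Bound

Following the idea of [3, 13], we retain the seeds that reach a node before the competitor could interfere.

List $\mathrm{URR}(v)$ in order as $v_0=v,v_1,\dots$. Put $v_j$ in $\mathrm{LRR}(v)$ if both conditions hold:

1. $v_j$ is not a follower.
2. For every $i<j$, none of $v_i,q(v_i),\dots,q^{j-i}(v_i)$ is a follower or belongs to $S_N$.

Define the coverage function
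$$L(S)=\sum_v\Pr[\mathrm{LRR}(v)\cap S\ne\emptyset].$$

**Lemma 4.3.** *$L(S)\le I(S)$ for every seed set $S$.*

*Proof.* Suppose $v_j\in S\cap\mathrm{LRR}(v)$. A non-follower outside $S_N$ becomes negative only after its negative parent does. By Condition 2, $v_i$ therefore cannot be negative by step $j-i$. Downward induction on $i$ shows that $v_i$ is positive by that step. None of these nodes is a follower, so all remain positive. □

## 5 LBC: Lower-Bound Coverage Algorithm

For a particular seed set, $L$ can be much smaller than $I$. We show that their maxima are nevertheless close, by adding *relay seeds* along the routes of a given solution.

### 5.1 Relay Seeding

Suppose that a cascade is restarted by a relay every $t$ steps. Over a lifetime $\tau$, this multiplies its cost by about $\tau/t$. The competitor now has only $t$ steps in which to interfere. We place further relays wherever it could do so, and reversibility bounds their cost by about $t$ times the original cost. The two costs balance at $t=\sqrt\tau$.

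**Theorem 5.1.** *Consider a standard instance with $\lambda\tau\le1/4$. For every $Y\subseteq V\setminus S_N$ and $\kappa\ge1$, there is a random $Y'\subseteq V\setminus S_N$ such that*
$$\mathbb E\,\mathrm{vol}(Y')\le5\kappa\sqrt\tau\,\mathrm{vol}(Y),\qquad \mathbb E\,L(Y')\ge(1-\lambda)(1-1/\kappa)\,U(Y).$$

*Proof.* Put $t=\lceil\sqrt\tau\rceil$ and $\alpha(u)=\Pr[\mathrm{URR}(u)\cap Y\ne\emptyset]$. Let $h(u)$ be the probability that one of $u,q(u),\dots,q^t(u)$ is a follower or lies in $S_N$. Then
$$h(u)\le{\Pr}_u[T_N\le t]+\lambda(t+1).$$
Set $g(u)=1$ on $Y$, and $g(u)=\min\{1,\kappa(1/t+h(u))\}$ elsewhere. Mark each node $u$ independently with probability $g(u)$. Put each marked node $u$ in $Y'$ independently with probability $\alpha(u)$.

*Cost.* By the Markov property, for every $z$,
$$\mathbb E_z\sum_{i<T_N}{\Pr}_{X_i}[T_N\le t]=\mathbb E_z\big|\{i\ge0:i<T_N\le i+t\}\big|\le t.$$
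We have $\alpha(u)\le\mathbb E|\mathrm{URR}(u)\cap Y|$, so Equation (1) with $y=\mathbf 1_Y$ gives
$$\mathbb E\,\mathrm{vol}(Y')\le\mathrm{vol}(Y)\Big(1+\kappa\big(\tau/t+t+\lambda(t+1)\tau\big)\Big)\le5\kappa\sqrt\tau\,\mathrm{vol}(Y).$$

*Spread.* Fix $v$. For a self-avoiding path $\gamma=(v_0=v,\dots,v_j)$ in $V\setminus S_N$, define
$$\pi(\gamma)=g(v_j)\prod_{i<j}(1-g(v_i)),\qquad H(\gamma)=\sum_{i<j}\big(1/t+h(v_i)\big).$$
Thus $\pi(\gamma)$ is the probability that $v_j$ is the first marked node of $\gamma$.

Suppose that $H(\gamma)<1$, which implies $j<t$, and that the positive path of $v$ begins with $\gamma$. By a union bound, Condition 2 for $v_j$ holds with probability at least $1-H(\gamma)$. Given the negative parents, that condition only requires certain nodes not to be followers. So Condition 1 then holds with conditional probability at least $1-\lambda$.

The events that the positive path begins with $\gamma$ and has its first mark at the end of $\gamma$ are disjoint for different $\gamma$. Hence
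$$\Pr[Y'\cap\mathrm{LRR}(v)\ne\emptyset]\ge(1-\lambda)\sum_\gamma P(\gamma)\,\alpha(v_j)\,\pi(\gamma)\,(1-H(\gamma))^+.\tag{3}$$

Call a self-avoiding path from $v$ in $V\setminus S_N$ *complete* if it meets $Y$ exactly at its last node. The probabilities of the complete paths sum to $\alpha(v)$. Those extending $\gamma$ have total probability at most $P(\gamma)\alpha(v_j)$. The sum in (3) is therefore at least
$$\sum_{\gamma'\text{ complete}}P(\gamma')\sum_{\gamma\text{ prefix of }\gamma'}\pi(\gamma)(1-H(\gamma)).$$

Fix a complete path $\gamma'=(v_0,v_1,\dots)$. Its last node is always marked, so the index $J$ of its first mark exists and $\sum_\gamma\pi(\gamma)=1$. If $\Pr[J>i]>0$, then $g(v_i)<1$, and so $1/t+h(v_i)=g(v_i)/\kappa$. Consequently,
$$\sum_\gamma\pi(\gamma)H(\gamma)=\sum_i\Pr[J>i]\big(1/t+h(v_i)\big)\le\frac1\kappa\sum_i\Pr[J\ge i]\,g(v_i)=\frac1\kappa .$$
The right side of (3) is thus at least $(1-\lambda)(1-1/\kappa)\alpha(v)$. Sum over $v$. □

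### 5.2 Bounding the Approximation Ratio

The relays are needed only in the analysis. The algorithm does not need to know $\tau$.

> **Algorithm 1: Lower-Bound Coverage (LBC)**
>
> **Input:** A standard instance. **Output:** A seed set $S$.
>
> 1. Draw $128n^3$ independent sets $\mathrm{LRR}(v)$, each for a uniformly random node $v$.
> 2. Use the $(1-1/e)$-approximation of [9] to hit as many of these sets as possible within budget $B$.
> 3. Return the selected nodes.

*Proof of Theorem 3.1.* Let $\mathrm{OPT}_L$ be the maximum of $L$ over feasible sets. Apply Lemma 4.2 to an optimal seed set. Then apply Theorem 5.1 with $\kappa=2$ to each outcome. Since $\lambda\le1/4$ and $c\le2d$, we obtain a random set $Y'$ with
$$\mathbb E\,c(Y')\le40\sqrt\tau B,\qquad \mathbb E\,L(Y')\ge\tfrac38(1-1/e)\,\mathrm{OPT}.$$
Every node costs at most $B$, so first-fit packing divides $Y'$ into at most $2c(Y')/B+1$ feasible sets. Coverage functions are subadditive. Hence $\mathbb E\,L(Y')\le81\sqrt\tau\,\mathrm{OPT}_L$, and
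$$\mathrm{OPT}\le350\sqrt\tau\,\mathrm{OPT}_L.\tag{4}$$

By Hoeffding's inequality and a union bound, the samples estimate $L$ within $1/8$ on all sets simultaneously, with probability at least $1-2^{-n}$. A single seed shows that $\mathrm{OPT}_L\ge3/4$. The output therefore satisfies
$$I(S)\ge L(S)\ge(1-1/e)(\mathrm{OPT}_L-1/8)-1/8\ge\mathrm{OPT}_L/3.$$
Each sample takes polynomial time. Lemma 3.1 gives the ratios for simple networks. □

Inequality (4) also holds for every lower bound lying between $L$ and $I$. This includes the ideal lower bound of [3, Section 4.3], whose reverse reachable set contains every seed that wins the target regardless of the other seeds.

## 6 Hardness of Approximation

We reduce from the following problem. Given a graph $H$ on $m$ vertices, a partition of its vertices into independent sets $H_1,H_2,H_3$, and an integer $k<m$, decide whether $H$ has a vertex cover of size at most $k$. This is NP-hard, since subdividing each edge of a graph twice produces such a partition and increases the minimum cover by the number of original edges [14]. We may assume that all three parts are nonempty and that $m$ is even and sufficiently large.

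Put $Q=m^3$. Our networks have $Q^{O(1)}$ nodes. Asymptotic notation refers to $m\to\infty$, with constants that may depend on $\epsilon$ and $\lambda$. An event holds *with overwhelming probability (w.o.p.)* if its failure probability is smaller than every fixed negative power of $Q$, uniformly over feasible seed sets.

We use Freedman's inequality [5]. Consider a martingale starting at $0$ whose increments have absolute value at most $b$. The probability that it ever reaches $x$ while its accumulated conditional variance is at most $\nu$ is at most $\exp(-x^2/(2\nu+2bx))$.

### 6.1 Preliminaries

In our constructions, every group is a singleton or a pair of *partners* of equal degree. An unpaired node never changes its state once active.

**A dominating cascade.** Given $S$, define frontiers $F_t$ and reached sets $S_t=F_0\cup\dots\cup F_t$, starting with $F_0=S$. We also maintain an increasing *closed* set $Z(t)$, disjoint from $S_t$ and determined by $F_0,\dots,F_t$ and the negative parents. A node outside $S_t\cup S_N\cup Z(t)$ is *open*. An open node joins $F_{t+1}$ if its positive parent or its partner is in $F_t$.

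We only put into $Z(t)$ unpaired nodes that are negative at step $t$ in the true process. By induction, every node that is positive at some step up to $t$ lies in $S_t$. This gives the following rule.

> $(*)$ Suppose that an unpaired node $u$ is negative at step $t'$. If the negative path of $v$ reaches $u$ within $t-t'$ steps, and all its nodes before $u$ are unpaired and outside $S_t$, then $v$ is negative from step $t$ on.

With $S_{-1}=S_{-2}=\emptyset$, define the *mass*
$$W_t=\sum_{v\in F_t}\big(d(v)-a(v,S_{t-2})\big).$$

**Lemma 6.1.** *We have $\mathrm{vol}(S_t)\le2\sum_{i\le t}W_i$. If $F'_{t+1}$ is the set of nodes that join $F_{t+1}$ only through their partners, then*
$$W_{t+1}\le W_t-\sum_{v\in F_t}\big(a(v,v)+a(v,Z(t))\big)+\mathrm{vol}(F'_{t+1})+\xi_{t+1}.\tag{5}$$
*Given the past and the negative parents, $\xi_{t+1}$ is a sum of independent centered terms, each bounded by $\Delta$, with total variance at most $\Delta W_t$.*

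*Proof.* Every edge incident to $S_t$ is counted in the mass at an endpoint that was reached first. This proves the volume bound.

For an open node $v$, the past reveals only that $p(v)\notin S_{t-1}$. Put $e(v)=d(v)-a(v,S_{t-1})$. The events $p(v)\in F_t$ are conditionally independent, have probabilities $a(v,F_t)/e(v)$, and contribute $e(v)$ to $W_{t+1}$.

Their expected total contribution is the weight between $F_t$ and the open nodes. This is at most $W_t$ minus the displayed sum. Let $\xi_{t+1}$ be the deviation from this expectation. The variance bound follows from $e(v)\le\Delta$. □

The next lemma turns a probability bound for one walk into a count of negative paths.

**Lemma 6.2.** *Let $A$ be a set of nodes and $\mathcal A$ a family of self-avoiding paths with at most $t$ steps. Assume that the negative parents of their non-final nodes have not been conditioned on. Let $\rho>0$ and $J=\lceil Q/\rho\rceil$.*

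*Suppose that, for every set $E$ of at most $Jt$ nodes, a walk from a uniform node of $A$ has probability at least $\rho$ of beginning with a member of $\mathcal A$ whose non-final nodes avoid $E$. Then w.o.p. at least $\rho|A|/4$ nodes of $A$ have a negative path beginning with a member of $\mathcal A$.*

*Proof.* Sample $J$ independent uniform nodes of $A$. Reveal their negative paths in turn, each only while it is a proper prefix of a member of $\mathcal A$. At most $Jt$ parents are revealed, so each sample succeeds with conditional probability at least $\rho$. By the Chernoff bound, at least $J\rho/2$ samples succeed, except with probability $e^{-Q/8}$.

If fewer than $\rho|A|/4$ nodes of $A$ succeed, Markov's inequality gives fewer than $J\rho/2$ successful samples with conditional probability at least $1/2$. So this case has probability at most $2e^{-Q/8}$. □

Suppose that $|A|\ge M$ and that all relevant non-loop transitions have probability at most $1/M$. For routes without loops, requiring self-avoidance and avoidance of $E$ then reduces the success probability by at most
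$$2J(t+1)^2/M.\tag{6}$$

**Delay lines and valves.** Fix a constant $\Lambda$ with $Q^{\Lambda-2}\ge n$. This is possible because $\Lambda$ will affect $n$ only by a constant factor.

A *delay line* with holding time $h$ consists of cliques $D_1,\dots,D_\Lambda$ and a block $D_{\Lambda+1}\subseteq S_N$, all of equal size. Consecutive blocks are joined regularly. From $D_i$, $i\le\Lambda$, a walk moves to $D_{i+1}$ with probability $\Theta(1/h)$ and to another node of $D_i$ with probability $1-O(1/h)$. Only $D_1$ has neighbors outside the line.

A walk entering $D_1$ reaches $S_N$ within $\Lambda h$ steps, without leaving the line or using a loop, with probability $\Omega(1)$. If it enters at a uniform node, then, given its sequence of blocks, each position is uniform in its block.

A *valve* consists of blocks $\Gamma_1,\dots,\Gamma_\Lambda$ of equal size. Consecutive blocks are joined completely with equal weights. Only $\Gamma_1$ and $\Gamma_\Lambda$ have outside neighbors.

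**Lemma 6.3.** *Suppose that some valve nodes are declared* filled*, independently of the negative parents, and that each is unfilled with probability $O(Q^{-2})$. With probability $1-o(1)$, both statements hold:*

1. *No negative path from $D_1$ reaches $D_{\Lambda+1}$ within $h/Q$ steps.*
2. *No negative path from $\Gamma_\Lambda$ begins with $\Lambda$ distinct unfilled valve nodes.*

*Proof.* A path in Statement 1 needs $\Lambda$ forward moves. Its probability is at most $(h/Q)^\Lambda\, O(h^{-\Lambda})=O(Q^{-\Lambda})$.

By Markov's inequality, with probability $1-O(1/Q)$ every valve block has an unfilled fraction of at most $1/Q$. A path in Statement 2 then has probability at most $Q^{-(\Lambda-1)}$. Take a union bound over the starting nodes. □

### 6.2 Construction of the Cover Gadget

The gadget separates early negative influence from late negative influence. This lets it express a three-terminal vertex cut, in the spirit of [4, 6], although there is only one competitor.

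Let $K=Q^{11}$, let $M\ge Q^{60}$ be a fixed power of $Q$, and set
$$B=(k+\tfrac12)KM^2.$$
The gadget has unit edge weights and singleton groups. Its parts are as follows.

- Each vertex $i$ of $H$ gives a block $V_i$ of $M$ nodes. For every edge $ij$, join $V_i$ and $V_j$ completely.
- A block $N_0\subseteq S_N$ of $KM$ nodes is joined completely to every $V_i$ with $i\in H_1$.
- A delay line has blocks of size $KM$ and holding time $Q^4$, with consecutive blocks joined by $(KM/Q^4)$-regular bipartite graphs. Its block $D_1$ is joined completely to every $V_i$ with $i\in H_2$.
- A valve has blocks of size $Q^6M$. Its block $\Gamma_1$ is also joined completely to every $V_i$ with $i\in H_2$.

The *exit nodes* are those of $\Gamma_\Lambda$ and of the blocks $V_i$ with $i\in H_3$. They are attached to an outside set $R$, called the *chamber*, whose nodes have degree at least $KM$. Each node of $\Gamma_\Lambda$ has total weight $M$ to $R$, and each other exit node has total weight $KM$ to $R$. Each such edge has weight at most $1$.

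The gadget has $O(KM)$ nodes, all of degree $O(KM)$. Every node of a block $V_i$ costs between $KM$ and $(1+O(Q^{-5}))KM$.

**Lemma 6.4.** *If $H$ has a cover of size at most $k$, then some seed set in the gadget costs at most $(k+\frac14)KM^2$ and has the following property. With probability $1-o(1)$, no exit node becomes negative unless a node of $R$ has already done so. The event guaranteeing this depends only on the negative parents and on the positive parents of gadget nodes.*

*Proof.* Seed the blocks of the cover and a $Q^{-2}$ fraction of each valve block. The valve seeds cost $O(Q^{10}M^2)$, so the total is at most $(k+o(1))KM^2$.

Call a valve node filled if its positive path reaches a seed within $Q^3$ steps without leaving the valve. A step inside the valve hits a seed with probability $Q^{-2}$, and a step leaves the valve with probability $O(m/Q^6)$. Allowing for repeated nodes, the probability of being unfilled is at most $e^{-Q}+O(m/Q^3)+O(Q^6/M)=O(Q^{-2})$. Assume the conclusions of Lemma 6.3.

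Consider the process while $R$ has no negative node. Every edge of $H$ has a seeded endpoint, so negative influence cannot pass between two blocks $V_i$. It therefore cannot reach the blocks of $H_3$. It can reach the valve only through the delay line, and hence only after step $Q^3$.

By then all filled nodes are positive. A negative node of $\Gamma_\Lambda$ would need a negative path crossing the valve through unfilled nodes, which Lemma 6.3 excludes. □

**Lemma 6.5.** *Suppose that $H$ has no cover of size at most $k$, that $c(S)\le B$, and that nothing is closed through step $Q^5$. Then w.o.p. either $W_t>4B$ for some $t\le Q^5$, or there is a set $X$ of at least $Q^{-18}M$ exit nodes that are negative at step $Q^5$. The set $X$ is determined by $F_0,\dots,F_{Q^5}$ and the negative parents of gadget nodes.*

*Proof.* Seeding more than a $1-1/(4m)$ fraction of $k+1$ blocks $V_i$ costs more than $B$. Hence some edge $ij$ of $H$ has at least $M/(4m)$ unseeded nodes in each of its two blocks.

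While the mass is at most $4B$, Lemma 6.1 gives $\mathrm{vol}(S_t)=O(B(t+1))$. For $t\le Q^5$, the set $S_t$ thus contains $O(mQ^5M)$ nodes of the delay line and of $R$. Every $v\in V_i\cup V_j$ consequently has $a(v,S_t)=O(Q^6M)=O(Q^{-5})d(v)$.

Its conditional probabilities of being reached through step $Q^5$ therefore sum to $O(Q^{-5})$. By Freedman's inequality, w.o.p. each of the two blocks keeps at least $M/(8m)$ *free* nodes, meaning nodes outside $S_{Q^5}$.

Condition on the dominating cascade through step $Q^5$. It is independent of the negative parents. There are three cases.

- **$i\in H_1$, $j\in H_3$.** A uniform node of $V_j$ is free, steps to a free node of $V_i$, and then steps to $N_0$, with probability $\Omega(1/(m^2K))$.
- **$i\in H_2$, $j\in H_3$.** Use the same route to $V_i$, then enter $D_1$ and cross the delay line. The set $S_{Q^5}$ occupies an $O(m/Q^6)$ fraction of each delay block, so the crossing avoids it with probability $1-o(1)$. The success probability is again $\Omega(1/(m^2K))$.
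- **$i\in H_1$, $j\in H_2$.** Start uniformly in $\Gamma_\Lambda$. Move directly through the valve to $\Gamma_1$, then through free nodes of $V_j$ and $V_i$ to $N_0$. This takes $\Lambda+2$ steps, so the valve nodes only need to avoid $S_{\Lambda+2}$. That set has volume $O(B)$ and occupies an $O(m/Q)$ fraction of each valve block. The success probability is $\Omega(1/(m^2Q^6K))$.

In each case Lemma 6.2 applies with $\rho=4Q^{-18}$, because the error (6) is $O(Q^{-31})$. By $(*)$, the successful starting nodes are negative at step $Q^5$. □

### 6.3 Hardness without Group Consensus

*Proof of Theorem 3.2.* Fix an integer $b\ge40$ with $12/b<\epsilon$. Put $r=Q^{4b}$ and $M=r^{3/4}$. Let $R$ be a clique of $r$ nodes, with singleton groups. Distribute unit exit edges cyclically over $R$, so that each node of $R$ receives $O(mK\sqrt r)$ of them. The network is simple, $n=\Theta(r)$, and $\Delta=O(r)=o(B)$.

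*A cover exists.* Use the seeds of Lemma 6.4 and $\sqrt r$ further seeds in $R$, which cost $O(M^2)$. With probability $1-o(1)$, no node of $R$ ever becomes negative. The event guaranteeing this is independent of the positive parents in $R$.

During its first $\sqrt r/Q^{12}$ steps, a walk from a non-seed in $R$ has probability $o(1)$ of leaving $R$, repeating a node, or meeting a seed. Until one of these happens, each step hits a seed with probability $\Omega(1/\sqrt r)$. Thus
$$\mathrm{OPT}=\Omega(r/Q^{12}).$$

*No cover exists.* Fix a feasible $S$ and put $t_*=r^{1/4}/Q^6$. Close nothing before $t_*$. Since $B/(\Delta t_*)=\Omega(r^{1/4})$, Equation (5) and Freedman's inequality give $W_t\le4B$ for all $t\le t_*$, w.o.p. Hence
$$|S_{t_*}\cap R|=O(Bt_*/r)=O(mQ^5r^{3/4})=o(r/t_*).\tag{7}$$

Lemma 6.5 gives a negative set $X$ with at least $Q^{-18}r^{3/2}$ edges to $R$. Let $E$ be any set of at most $r^{3/4}$ nodes. Only $O(Q^{17}r^{5/4})$ of these edges end in $S_{t_*}\cup E$ or on a given path of length $t_*$. This is a vanishing fraction.

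By (7), a walk from a uniform node of $R$ stays in $R$ for $t_*/2$ steps, avoiding $S_{t_*}\cup E$ and its own past, with probability $1-o(1)$. For each $2\le i\le t_*/2$, it therefore follows such a route and enters $X$ at step $i$ with probability $\Omega(Q^{-18}r^{-1/2})$.

Apply Lemma 6.2 with $\rho=\Theta(Q^{-24}r^{-1/4})$, for which $Jt_*\le r^{3/4}$. By $(*)$, w.o.p. there is a set $Z\subseteq R\setminus S_{t_*}$ of size $\Omega(Q^{-24}r^{3/4})$ that is negative at step $t_*$. Close it at that step.

There are no partners, so (5) shows that the expected total of the subtracted terms is at most $B$. Each node of $R$ reached from step $t_*$ on contributes $|Z|$ to this total. The expected number of such nodes is thus $O(BQ^{24}r^{-3/4})$. Adding (7) and the size of the gadget gives
$$I(S)=O(Q^{36}r^{3/4}).$$

The gap between the two cases is $\Omega(r^{1/4}/Q^{48})=\Omega(n^{1/4-12/b})$. □

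### 6.4 Hardness with Group Consensus

Consensus lets a cascade multiply, so a few seeds can fill a very large chamber if they have enough time. We build a sequence of increasingly large chambers. Once filled, each chamber shuts the valve that protects the next. If the first chamber is unprotected, the competitor reaches every chamber before the positive cascade has multiplied there.

#### 6.4.1 Construction

Fix an integer $\ell$ with $10/(\ell+9)<\epsilon$. For $1\le j\le\ell$, set
$$\sigma_j=Q^{20^j},\qquad s=\sigma_\ell^{40},\qquad M=s^8,$$
$$t_j=s\sigma_j,\qquad f_j=Ms^{j-1}\sigma_j^2,\qquad r_j=f_jt_j^2,\qquad\beta_j=\frac1{s\sigma_j^{10}}.$$

Joining blocks $A,A'$ with *conductance* $g$ means giving every edge between them weight $gKM/(|A||A'|)$. Every new clique has equal edge weights and internal degree $KM$. We add the following to the cover gadget.

- **Chambers.** For each $j$, add a clique $R_j$ of $r_j$ nodes. A $\beta_j$ fraction of its nodes is divided into pairs. All other groups are singletons. The gadget's chamber is $R_1$, and each exit node spreads its weight uniformly over $R_1$.
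- **Delay lines.** For each $j\ge2$, add a line with blocks of size $r_j$ and holding time $h_j=t_j/Q$. Consecutive blocks have conductance $r_j/h_j$.
- **Valves.** For each $j\ge2$, add a valve with blocks of size $f_j$ and conductance $f_j$ between consecutive blocks. Join its first block to the first block of line $j$, and its last block to $R_j$, each with conductance $f_j\sigma_j^{-4}$. Also join its last block to $R_{j-1}$ with conductance $f_j\sigma_j^{-3}$.
- **Loops.** Give every new node a loop of weight $KMs^{-3/2}$.

We have $n=\Theta(r_\ell)$, $n\ge s^{\ell+9}$, and $\Delta=O(KM)=o(B)$. New nodes outside $S_N$ have degree between $KM$ and $3KM$, and chamber nodes have degree $(1+o(1))KM$.

A walk visits at most $O(KM)$ gadget nodes before repeating a node. At each new node it uses a loop with probability $\Omega(s^{-3/2})$. Thus $\tau,\Delta\le s^{10}\le n^\epsilon$.

A step from $R_j$ leaves the chamber or uses a loop with probability
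$$O\big(s^{-1}\sigma_j^{-24}+s^{-2}+s^{-3/2}\big)\le\beta_j/Q^3.\tag{8}$$

#### 6.4.2 Spread When a Cover Exists

**Lemma 6.6.** *If $H$ has a cover of size at most $k$, then $\mathrm{OPT}=\Omega(n)$.*

*Proof.* Use the seeds of Lemma 6.4 and $M/Q$ seeds in each chamber. The additional cost is $o(KM^2)$.

Call $v\in R_j$ *grown* if it has a chain to a seed, inside $R_j$, of length at most $3Q/\beta_j$. A chain may move from $u$ to $p(u)$. It may also move to the partner of $u$, if $u$ is a follower and $p(C(u))$ is that partner. We first show that $v$ is grown with probability $1-O(Q^{-2})$.

Explore chains from $v$ in generations, stopping after $n_0=Q^2r_j/M$ parent draws. Each current node draws its positive parent. It has no offspring if the draw leaves $R_j$ or meets a group already seen. Otherwise the parent is one offspring, and its partner is a second if the chain can continue to that partner.

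By (8), each draw gives no offspring with conditional probability at most $\delta=\beta_j/Q^2$. It gives two offspring with conditional probability at least $\mu=\lambda\beta_j/4$. Until it stops, the exploration thus dominates a branching process $(N_g)$ with offspring probabilities $\delta,\ 1-\delta-\mu,\ \mu$ for $0,1,2$.

Put $y_0=r_j^{-2}$ and $y_g=\mathbb E[1-(1-y_0)^{N_g}]$. Then
$$y_{g+1}=(1+\mu-\delta)y_g-\mu y_g^2.$$
While $y_g\le1/2$, it grows by a factor of at least $1+\mu/4$. Afterwards, its distance from $1-\delta/\mu$ is multiplied by at most $1-\mu/2$ in each generation. Since $\log r_j=O(\log Q)$, at $g=Q/\beta_j$ we have $y_g\ge1-2\delta/\mu$. Therefore
$$\Pr[N_g\ge n_0]\ge y_g-n_0y_0=1-O(Q^{-2}).$$

On this event, the exploration makes $n_0$ draws within $g+1$ generations, using chains of length at most $2g+2$. Until a seed is found, each draw hits one with probability at least $M/(2Qr_j)$. The probability of making $n_0$ draws without finding a seed is at most $e^{-Q/2}$. This proves the claim about grown nodes.

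For $j\ge2$, call a node of valve $j$ filled if its positive path first leaves the valve within $Q\sigma_j^3$ steps, at a grown node of $R_{j-1}$. In any $\Lambda$ steps, a walk in the valve exits to $R_{j-1}$ with probability $\Omega(\sigma_j^{-3})$. Each step takes another exit or a loop with probability $O(\sigma_j^{-4})$. Other repetitions are negligible, and the grown nodes are independent of the valve's parents. Each valve node is thus unfilled with probability $O(Q^{-2})$.

Assume the conclusions of Lemma 6.3 at all levels and the event of Lemma 6.4. Suppose that some chamber node becomes negative, and take the first one. It cannot have been converted by its group, which lies in the same chamber. By Lemma 6.4, its negative parent is in the last block of some valve $j\ge2$.

Negative influence enters that valve only after step $h_j/Q$, and
$$h_j/Q\ \ge\ 3Q/\beta_{j-1}+Q\sigma_j^3.$$
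No chamber has a negative node by then. So all grown nodes of $R_{j-1}$, and then all filled nodes of valve $j$, have become positive. Negative influence cannot cross the valve, by Lemma 6.3. This is a contradiction.

With probability $1-o(1)$, every grown node therefore ends positive. Hence $\mathrm{OPT}\ge(1-o(1))r_\ell$. □

#### 6.4.3 Spread When No Cover Exists

**Lemma 6.7.** *If $H$ has no cover of size at most $k$, then $\mathrm{OPT}\le s^{10}$.*

*Proof.* Fix a feasible $S$. Let $\theta$ be the first time at which $W_t>4B$ or $S_t$ contains more than $Ms^{7/4}$ new nodes. We show that $\theta=\infty$ w.o.p.

*Step 1: closing nodes in each chamber.* Suppose that $t_j<\theta$. Then $S_{t_j}$ contains $O(mMt_j)$ new nodes. They form an $o(1/t_j)$ fraction of $R_j$. For $j\ge2$, they also form an $o(1/t_j)$ fraction of each block of line $j$, and an $o(1)$ fraction of each block of valve $j$. Moreover, $\beta_j=o(1/t_j)$.

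By (8), a walk from a uniform node of $R_j$ therefore stays among unpaired nodes of $R_j\setminus S_{t_j}$ for $t_j/2$ steps with probability $1-o(1)$.

For $j\ge2$, each of these steps enters valve $j$ with probability $\Omega(\sigma_j^{-4}t_j^{-2})$. The walk then crosses the valve directly with probability $\Omega(1)$, enters line $j$ with probability $\Omega(\sigma_j^{-4})$, and crosses that line within $\Lambda h_j$ steps with probability $\Omega(1)$. These bounds remain valid when the walk must avoid $S_{t_j}$. It thus reaches $S_N$ by such a route within $t_j$ steps with probability
$$\Omega(\sigma_j^{-8}/t_j)=\Omega(\sigma_j\beta_j).$$

For $j=1$, use the set $X$ of Lemma 6.5 as the destination. Each step enters it with probability $\Omega(Q^{-29}\sigma_1^{-2}t_1^{-2})$. This again gives success probability $\Omega(\sigma_1\beta_1)$, within $t_1/2$ steps.

Apply Lemma 6.2 with $\rho=4Q\beta_j$. The error (6) is negligible. The negative parents used at level $j$ are independent of $S_{t_j}$, because earlier closures used only the gadget and earlier levels. By $(*)$, w.o.p. we can choose a set $Z_j\subseteq R_j\setminus S_{t_j}$ of exactly $Q\beta_jr_j$ unpaired nodes that are negative at step $t_j$. Close this set at that step. Every other node $v\in R_j$ satisfies
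$$a(v,Z_j)\ge Q\beta_jKM.\tag{9}$$

*Step 2: fluctuations of the mass.* By the definition of $\theta$,
$$\sum_{t<\theta}W_t\le\sum_{t<\theta}\mathrm{vol}(F_t)=O(K^2M^2+KM^2s^{7/4})\le Bs^2.$$
Since $B/\Delta=\Omega(s^8)$, Freedman's inequality shows that all partial sums of the terms $\xi$, through time $\theta$, are at most $B$ w.o.p.

*Step 3: mass created by consensus.* Before $\theta$, at least half of $R_j$ is open. At most a $2\beta_j$ fraction of its open nodes is therefore paired. By symmetry, all open nodes of $R_j$ have the same conditional probability of having their positive parent in $F_t$. Thus
$$\sum_{v\in R_j\text{ open}}\mathbf 1[p(v)\in F_t]\big(\mathbf 1[v\text{ is paired}]-2\beta_j\big)$$
has nonpositive conditional mean.

These nodes have $d(v)-a(v,S_{t-1})\ge KM/2$, so the conditional variance is at most $2W_t/(KM)$. Its total before $\theta$ is $O(mMs^2)$. By Freedman's inequality, the partial sums are at most $M/Q$ w.o.p.

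For $t<\theta$, at most $2\beta_j|S_t\cap R_j|+M/Q$ paired nodes of $R_j$ have consequently joined through their positive parents. Every node of an $F'_i$ is the partner of such a node or of a seed. Hence
$$\sum_{i\le t+1}\mathrm{vol}(F'_i)\le B+o(B)+4KM\sum_j\beta_j|S_t\cap R_j|.\tag{10}$$

*Step 4: the balance.* Fix $t<\theta$ and sum (5) through time $t$. The nodes of $R_j$ reached before $t_j$ contribute $O(\beta_jt_jB)=o(B)$ to (10). Each node reached from $t_j$ on contributes $4\beta_jKM$, which is canceled by its subtracted term (9).

The initial mass, the fluctuations, and the partners of seeds contribute at most $B$ each. Retaining the loop terms gives
$$W_{t+1}+KMs^{-3/2}\,\big|\{\text{new nodes in }S_t\}\big|\le4B.$$
The mass $W_{t+1}$ includes the loops of $F_{t+1}$. Therefore $W_{t+1}\le4B$, and $S_{t+1}$ contains at most $4Bs^{3/2}/(KM)=O(mMs^{3/2})$ new nodes. It follows that $\theta\ne t+1$.

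Thus $\theta=\infty$ w.o.p. Including the gadget, $I(S)=O(mMs^{3/2}+KM)\le s^{10}$. □

*Proof of Theorem 3.3.* The construction has polynomial size. By Lemmas 6.6 and 6.7, its gap is $\Omega(n/s^{10})=\Omega(n^{1-10/(\ell+9)})$. This exceeds $n^{1-\epsilon}$ for large $m$. □

## 7 Conclusion

On standard instances with simple networks, BCIM under the CLT model has approximability exponent $1/4$. A coverage lower bound of the kind used in sandwich algorithms attains this exponent, and it continues to do so when $\lambda\tau\le1/4$. On weighted standard instances, any fixed positive acceptability raises the hardness to $n^{1-\epsilon}$, even when groups have only two members.

Three questions remain open here. First, we do not determine the ratio for acceptabilities that exceed $1/(4\tau)$ but tend to zero. Second, the reduction with consensus uses edge weights and loops, and we have not proved its $n^{1-\epsilon}$ bound for simple graphs. Third, relay seeding relies on degree costs and on every node being affordable. It covers cardinality constraints on regular graphs, but not on general graphs.

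## Appendix

### A Proof of Lemma 3.1

On a simple graph, every step after the first returns to the preceding node with probability at least $1/\Delta$. Hence $\tau\le\Delta+1$.

For the general bound, start the walk at any node and put
$$\Xi=\sum_{i\le j<T}P^2(X_j,X_i).$$
At most two indices $j<T$ satisfy $X_{j+2}\in\{X_0,\dots,X_j\}$, since this implies $T\le j+2$. By the Markov property, $\mathbb E\,\Xi\le2$.

Let $r_{iz}=d(X_i)/d(z)$, and for $x>0$ define
$$N_z(x)=\sum_{i<T}P(X_i,z)\,\mathbf 1[r_{iz}>x].$$
Reversibility gives $P(z,X_i)=P(X_i,z)r_{iz}$. Therefore
$$2\Xi\ge\sum_z\sum_{i,j<T}P(X_i,z)P(X_j,z)\min\{r_{iz},r_{jz}\}=\sum_z\int_0^\infty N_z(x)^2\,dx.$$

Define $\psi(x)=x$ for $0\le x\le1$ and $\psi(x)=1+\ln x$ for $x\ge1$. Then $\psi(x)\ge1+\ln x$ for all $x>0$, and $\int_0^\infty\psi'(x)^2dx=2$. By the Cauchy–Schwarz inequality,
$$\sum_{i<T}\sum_zP(X_i,z)\psi(r_{iz})=\sum_z\int_0^\infty N_z(x)\psi'(x)\,dx\le\sqrt{4n\Xi}.$$
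Taking expectations and using Jensen's inequality gives
$$\sqrt{8n}\ \ge\ \mathbb E\sum_{i<T}\psi\Big(\frac{d(X_i)}{d(X_{i+1})}\Big)\ \ge\ \mathbb E\,T+\mathbb E\ln\frac{d(X_0)}{d(X_T)}\ \ge\ \mathbb E\,T-\ln\Delta.\qquad\square$$
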